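# Multistar Optimality Inequalities and Approximation with Polynomial Size Slack for the Weighted Clique Problem with Nonnegative Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weighted $b$-clique problem with nonnegative edge weights. It is the column generation problem of graph partitioning, and it contains the small-set expansion problem. The known polynomial algorithms for these problems lose an unbounded factor in the weight of the cut. We show that this loss almost disappears if the size bound may be exceeded polynomially. For every $\varepsilon>0$, a deterministic polynomial algorithm finds a set of at most $(2b)^{2+2/\varepsilon}$ nodes whose expansion is at most $1+\varepsilon$ times that of the best set of at most $b$ nodes. The algorithm rounds a linear program built from multistar inequalities that hold for optimal cliques, and the exponent is best possible for this program. We also obtain a local version for unweighted graphs, a $(2+\varepsilon)$-approximation for min-cut clustering with clusters of at most $(2b)^{2+5/\varepsilon}$ nodes, and a constant-factor approximation, with no slack, for the minimum logarithmic arrangement problem.

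**Keywords:** Edge-weighted clique problem; Column generation; Graph partitioning; Small-set expansion; Approximation algorithms.

## 1 Introduction

In the weighted $b$-clique problem (WCP) a complete graph has weights on its nodes and edges, and we seek a clique of at most $b$ nodes with the largest total weight. Throughout this paper the edge weights are nonnegative. This is the case that arises in column generation for *min-cut clustering*, where a graph is to be divided into clusters of at most $b$ nodes by cutting edges of minimum total weight. A good column is then a small node set whose outgoing edges are light compared with the prices of its nodes. With equal prices this is the *small-set expansion* problem.

The column generation scheme is due to Johnson et al. [10]. Mehrotra [16] and Sørensen [22] attack its subproblem by branch-and-cut, the latter with new facets supported on trees and multistars. Both find these instances hard. In [22] nearly all random instances are solved at the root, whereas most column generation instances leave a gap, and missing classes of inequalities are suggested as one cause. We ask how well the subproblem can be solved by a linear program of polynomial size.

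Worst-case guarantees have been developed in a separate line of work. With clusters enlarged by a constant factor, Even et al. [7] approximate min-cut clustering within $O(\log n)$, and Krauthgamer et al.[12] within $O(\sqrt{\log n\log(n/b)})$. Lee [15] obtains $O(\log b)$ with no enlargement. Gupta et al. [9] reach $2+\varepsilon$, in time exponential in $b$. For small-set expansion, Bansal et al. [4] prove the ratio $O(\sqrt{\log n\log(n/b)})$, and Anand et al. [1] the ratio $O(\log k)$, where $k$ is the number of edges in an optimal cut. Under the small-set expansion hypothesis, constant factors in the cut and in the size cannot be had together [21].

Polynomial slack in the size was exploited by Kwok and Lau [13] and by Oveis Gharan and Trevisan [19], following Arora et al. [3]. If a set of volume $b$ has conductance $\phi$, their random walk methods find a set of volume $O(b^{1+\varepsilon})$ and conductance $O(\sqrt{\phi/\varepsilon})$. This ratio is unbounded as $\phi\to0$. Flow methods [2, 14, 18] avoid the square root, but they must be given a set that already has a large overlap with the target. To our knowledge, no constant ratio was known in polynomial time for any polynomial slack.

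We prove that the ratio $1+\varepsilon$ is attainable with sets of size $(2b)^{2+2/\varepsilon}$. For instance, ratio 3 is attained at size $8b^3$, and a constant ratio at size $(2b)^{2+\eta}$ for every fixed $\eta>0$. The slack is larger than in the results above, and the statement has content only when the enlarged bound is below the size of the graph. In that range both the logarithm and the square root disappear. The inequalities that achieve this have multistar support, like those of [22], but they are optimality conditions and need not be valid for the $b$-clique polytope.

Section 2 introduces the inequalities, proves the rounding theorem and shows that its exponent is tight. Section 3 turns it into algorithms for the WCP and for small-set expansion. One of these starts from a single node and reads only a part of the graph. Section 4 treats min-cut clustering and logarithmic arrangements.

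We use the following notation. The complete graph $K_n=(V_n,E_n)$ has rational edge weights $c_e\ge0$ and node weights $\omega_v$. The edges within $S$ form $E_n(S)$, those between $S$ and $T$ form $\delta(S,T)$, and $\delta(v)$ is the star of $v$. A vector applied to a set means the sum of its entries over that set. The *weight* and the *boundary* of a clique $C\subseteq V_n$ are
$$W(C)=\omega(C)+c(E_n(C)),\qquad \partial(C)=c(\delta(C,V_n\setminus C)).$$
The *price* of node $v$ is $\pi_v=2\omega_v+c(\delta(v))$, so that
$$2W(C)=\pi(C)-\partial(C).\tag{1}$$
We often specify an instance by its prices. Since $\partial$ is submodular, $W$ is supermodular.

Nodes may have positive integer sizes $s_v$, and $C$ is *feasible* if $s(C)\le b$. The WCP has $s_v=1$. The accuracy $\varepsilon$ is always rational.

## 2 Multistar optimality inequalities

In this section all prices are nonnegative. We use the node variables $x_v$ and edge variables $y_e$ of the usual formulation. For $T\subseteq V_n$, let
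$$M(T)=E_n(T)\cup\delta(T,V_n\setminus T)$$
be the edge set of the multistar with nucleus $T$. The *multistar optimality inequality* of $T$ is
$$\sum_{v\in T}\omega_vx_v+\sum_{e\in M(T)}c_ey_e\ \ge\ 0.\tag{2}$$

Call a clique $S$ *stable* if no subset of $S$ has larger weight. Any subset of maximum weight of a given set is stable, and one can be found by a minimum cut computation [20].

The next proposition is the familiar flow characterization of such sets, compare [14, 20], written for fractional points. Constraints of a related kind, which impose a minimum degree, are used for dense subgraphs in [5].

**Proposition 1**

1. *The incidence vector of a stable clique satisfies (2) for every $T$.*
2. *Let $x,y\ge0$ and $A\subseteq V_n$. Then (2) holds for all $T\subseteq A$ if and only if there are numbers $z_{vw}\ge0$, one for each ordered pair, with*
$$z_{vw}+z_{wv}\le y_{vw}\quad(vw\in E_n),\qquad \omega_vx_v+\sum_{w\ne v}c_{vw}z_{vw}\ge0\quad(v\in A).\tag{3}$$

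**Proof.** At the incidence vector of $S$, the left-hand side of (2) is $W(S)-W(S\setminus T)$. This gives the first statement.

Summing (3) over $v\in T$ gives (2). Conversely, let each edge $e$ have a supply $c_ey_e$ that it can send to its endnodes, and let each $v\in A$ have demand $\max\{0,-\omega_vx_v\}$. By the supply–demand theorem [8], the demands can be met if no set $T$ of nodes with positive demand asks for more than the supply of $M(T)$. This condition is (2). □

### 2.1 The rooted relaxation

Fix a *root* $u$ with $\pi_u>0$ and a node set $A\ni u$. Let $R(u,A)$ be the set of points $(x,y)$ that satisfy (2) for all $T\subseteq A$, together with
$$
\begin{array}{ll}
x_u=1,\quad 0\le x_v\le1 & \text{for all } v\in V_n,\\
x_v=0 & \text{for all } v \text{ with } s_v>b,\\
0\le y_{vw}\le\min\{x_v,x_w\} & \text{for all } vw\in E_n,
\end{array}\tag{4}
$$
$$\sum_{v\in V_n}s_vx_v\le b,\tag{5}$$
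$$\sum_{vw\in M(A)}c_{vw}(x_v+x_w-2y_{vw})\le b\,\pi_u.\tag{6}$$
By Proposition 1 this polytope has an extended formulation of polynomial size. The terms in (6) are nonnegative, so $R(u,A)$ shrinks as $A$ grows. Only section 3.3 needs a set $A$ other than $V_n$.

**Proposition 2** *Let $S$ be feasible and stable, and let $u\in S$ satisfy $\pi(S)\le b\pi_u$. Then the incidence vector of $S$ lies in $R(u,A)$ for every $A\ni u$.*

**Proof.** Only (6) remains to be checked. Stability gives $W(S)\ge W(\emptyset)=0$. By (1), $\partial(S)\le\pi(S)\le b\pi_u$. □

**Example** Take a cubic expander with unit weights and sizes, with $n$ much larger than $b\ge2$, and let $\pi_v=4/b$. Every set $C$ of at most $n/2$ nodes has $\partial(C)=\Omega(b)\,\pi(C)$. Put $x_u=1$ and give all other variables the value $(b-1)/(n-1)$. This point satisfies (4)–(6) and has positive objective value.

It violates (2) for $T=\{u\}$, which requires the three variables $y_{uv}$ on the edges of the expander to sum to at least $3/2-2/b$. Larger nuclei then force positive values further from the root. Thus the inequalities limit the rate at which $x$ can decay. □

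For $0<t<1$ let $C_t=\{v: x_v>t\}$ be the *level set* of $x$ at height $t$. Our main result is the following.

**Theorem 1** *Let $c\ge0$, $\pi\ge0$, $\pi_u>0$ and $\varepsilon>0$. Put*
$$B=(2b)^{2+2/\varepsilon},\qquad \theta=b/B.$$
*Let $(x,y)\in R(u,A)$ with $C_\theta\subseteq A$. Then there is $t\in[\theta,1)$ such that*
$$u\in C_t,\qquad s(C_t)\le B,\qquad \partial(C_t)<(1+\varepsilon)\,\pi(C_t).$$

**Proof.** Every level set contains $u$. By (5), $s(C_t)\le b/t\le B$ for $t\ge\theta$. Write
$$a(t)=\partial(C_t),\qquad I(t)=\int_t^1a(r)\,dr,$$
and suppose, for a contradiction, that
$$(1+\varepsilon)\,\pi(C_t)\le a(t)\qquad\text{for all } t\in[\theta,1).\tag{7}$$

(a) For an edge $e$, let $h_e$ and $l_e$ be the larger and the smaller value of $x$ at its endnodes. The edge leaves $C_r$ exactly when $l_e\le r<h_e$. Hence
$$I(t)=\sum_{e\in E_n(C_t)}c_e(h_e-l_e)+\sum_{e\in\delta(C_t,V_n\setminus C_t)}c_e(h_e-t).\tag{8}$$
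An edge of the second sum has $l_e\le t$. Since $y_e\le l_e$, every term of (8) is at most $c_e(h_e+l_e-2y_e)$. For $t=\theta$ all these edges lie in $M(A)$, so (6) gives
$$I(\theta)\le b\,\pi_u.\tag{9}$$

(b) Let $t\in[\theta,1)$ and $T=C_t\subseteq A$. We multiply (2) by 2 and substitute $2\omega_v=\pi_v-c(\delta(v))$. This gives
$$\sum_{v\in T}\pi_vx_v\ \ge\sum_{e\in E_n(T)}c_e(h_e+l_e-2y_e)+\sum_{e\in\delta(T,V_n\setminus T)}c_e(h_e-2y_e).$$
In the first sum $y_e\le l_e$, and in the second $y_e\le t$. Comparing with (8), we obtain
$$\sum_{v\in T}\pi_vx_v\ \ge\ I(t)-t\,a(t).\tag{10}$$

(c) On the other hand, (7) implies
$$\sum_{v\in T}\pi_vx_v=t\,\pi(C_t)+\int_t^1\pi(C_r)\,dr\ \le\ \frac{t\,a(t)+I(t)}{1+\varepsilon}.$$
Together with (10) this yields
$$t\,a(t)\ge\gamma\,I(t),\qquad\text{where } \gamma=\frac{\varepsilon}{2+\varepsilon}.$$

(d) The function $I$ is continuous and piecewise linear, and $I'=-a$ except at finitely many points. By (c),
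$$\big(t^\gamma I(t)\big)'=t^{\gamma-1}\big(\gamma I(t)-t\,a(t)\big)\le0,$$
so $t^\gamma I(t)$ is nonincreasing on $[\theta,1)$. Since $2\theta=(2b)^{-1/\gamma}<1$, it follows that
$$I(\theta)\ge(2\theta)^{-\gamma}I(1/2)=2b\,I(1/2).$$

(e) The prices are nonnegative and $u\in C_t$, so (7) gives $a(t)\ge(1+\varepsilon)\pi_u$. Thus $I(1/2)\ge(1+\varepsilon)\pi_u/2$. By (d), $I(\theta)\ge(1+\varepsilon)\,b\,\pi_u$, which contradicts (9). □

The relaxation does not depend on $\varepsilon$. One point of $R(u,V_n)$ therefore gives the whole trade-off between boundary and size.

### 2.2 Tightness of the exponent

No other way of rounding $R(u,V_n)$ gives a smaller exponent.

**Theorem 2** *Let $\varepsilon>0$ and $0<\beta<2+2/\varepsilon$. There are instances with unit sizes, unit prices and arbitrarily large $b$ in which $R(u,V_n)$ is nonempty for some $u$, while every clique with $\partial(C)<(1+\varepsilon)\pi(C)$ has more than $b^\beta$ nodes.*

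**Proof.** Put $\Lambda=1+\varepsilon$. For $q>1$ define
$$\rho=\frac{(\Lambda-1)q+\Lambda+1}{2\Lambda q}.$$
Then $\rho<1<q\rho$. As $q\to1$, the quotient $\log q/\log(q\rho)$ tends to $2\Lambda/(\Lambda-1)=2+2/\varepsilon$. Fix $q$ so that it exceeds $\beta$.

Let $N_{-1}=0$, $N_0=1$ and $N_i=\lceil qN_{i-1}\rceil$ for $i\geq1$, so that $N_i=\Theta(q^i)$. The graph has layers $L_0=\{u\},L_1,\dots,L_k$, with
$$|L_i|=N_i-N_{i-1}\quad(i<k),\qquad |L_k|=\lceil\Lambda N_{k-1}\rceil.$$
For $i<k$, spread a total weight of $\Lambda N_i$ evenly over $\delta(L_i,L_{i+1})$. Give each edge within $L_k$ the weight $\Lambda n$. All other edges have weight zero.

(a) If $C$ contains a nonempty proper part of $L_k$, then $\partial(C)\ge\Lambda n\ge\Lambda|C|$. Suppose that $C$ misses $L_k$. Saturate every edge between consecutive layers with flow directed towards $L_k$. Each node outside $L_k$ has net outflow $\Lambda$, so again $\partial(C)\ge\Lambda|C|$. Hence a clique with $\partial(C)<\Lambda|C|$ contains $L_k$ and has $\Omega(q^k)$ nodes.

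(b) Put $x_v=\rho^i$ on $L_i$, $y_{vw}=\min\{x_v,x_w\}$, and $b=\lceil x(V_n)\rceil=\Theta((q\rho)^k)$. To verify (3), let $z_{vw}=y_{vw}$ and $z_{wv}=0$ for $v\in L_i$, $w\in L_{i+1}$. Within $L_k$, divide $y_{vw}$ equally between the endnodes.

By symmetry it suffices to check the sum of the node constraints over each layer. For $i<k$, this sum multiplied by $2/\rho^i$ is
$$(N_i-N_{i-1})-\Lambda(N_i+N_{i-1})+2\rho\Lambda N_i=(\Lambda+1)(N_i/q-N_{i-1})\ge0.$$
For $i=k$ it is $|L_k|-\Lambda N_{k-1}\ge0$. So (2) holds for all $T$.

The case $T=V_n$ bounds the left-hand side of (6) by $x(V_n)\le b$. Thus $(x,y)\in R(u,V_n)$. By the choice of $q$, we have $q^k/b^\beta\to\infty$ as $k\to\infty$. □

## 3 Algorithms

All algorithms below are deterministic.

### 3.1 A pricing procedure

Let $\pi\ge0$. The *pricing procedure with accuracy $\varepsilon$* tests $R(u,V_n)$ for every $u$ with $\pi_u>0$. If all these polytopes are empty, it returns nothing. Otherwise it takes a point of a nonempty one for which $\pi_u$ is largest. It returns the smallest level set $C$ of that point with $\partial(C)<(1+\varepsilon)\pi(C)$.

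**Theorem 3** *Let $c\ge0$ and $\varepsilon>0$.*

1. *For $\pi\ge0$ the pricing procedure runs in polynomial time, and any clique $C$ that it returns satisfies*
$$s(C)\le(2b)^{2+2/\varepsilon},\qquad \partial(C)<(1+\varepsilon)\pi(C).$$
*If a feasible clique $S$ has $\pi(S)>\partial(S)$, then a clique is returned, and*
$$\pi(C)\ge\big(\pi(S)-\partial(S)\big)/|S|.\tag{11}$$
2. *Let $\phi$ be the minimum of $\partial(S)/s(S)$ over the nonempty feasible sets. In polynomial time one can find a nonempty set $C$ with*
$$s(C)\le(2b)^{2+2/\varepsilon},\qquad \partial(C)/s(C)\le(1+\varepsilon)\phi.$$

**Proof.** The procedure solves at most $n$ linear programs of polynomial size. Theorem 1 shows that the required level set exists and bounds its size.

Given $S$, let $S^*$ be a subset of $S$ of maximum weight. It is feasible and stable, and $\pi(S^*)\ge\pi(S)-\partial(S)>0$. Let $u$ be a node of largest price in $S^*$. By Proposition 2, $R(u,V_n)$ is nonempty. So the procedure uses a root of price at least $\pi_u\ge\pi(S^*)/|S|$. This root belongs to $C$, which proves (11).

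For the second statement, use the prices $\pi_v=\lambda s_v$. If nothing is returned, then $\lambda\le\phi$. Starting from $\lambda_1=0$ and $\lambda_2=c(E_n)+1$, bisection maintains $\lambda_1\le\phi$ together with a clique $C$ returned for $\lambda_2$. Hence
$$\partial(C)/s(C)<(1+\varepsilon)\phi+(1+\varepsilon)(\lambda_2-\lambda_1).$$
Both $\partial(C)/s(C)$ and $(1+\varepsilon)\phi$ are rationals of polynomial encoding length. After polynomially many steps the last term is smaller than any positive difference of two such numbers, and the claim follows. □

### 3.2 Approximating the optimal weight

Repeated pricing approximates the optimal value of the WCP. Here the node weights are arbitrary, and $\pi^+_v=\max\{\pi_v,0\}$.

**Theorem 4** *Consider the WCP with $c\ge0$, and let $0<\varepsilon\le1$. In time polynomial in the input length and $1/\varepsilon$ one can find a clique $U$ with at most $\lceil4b/\varepsilon^2\rceil(2b)^{2+4/\varepsilon}$ nodes such that*
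$$W(U)\ge W(S)-\varepsilon\,\pi^+(S)\qquad\text{for all } S \text{ with } |S|\le b.$$

For nonnegative prices the right-hand side equals $(1-2\varepsilon)W(S)-\varepsilon\,\partial(S)$. The additive error is then measured by the edges leaving $S$, however heavy the edges inside $S$ may be.

**Proof.** Add a node of size $b+1$ and price zero, join it to each $v$ by an edge of weight $\pi_v^+-\pi_v$, and replace $\pi$ by $\pi^+$. The weights of the original cliques do not change, and by (4) the new node lies in no level set. So we may assume $\pi\ge0$.

Start with $U=\emptyset$ and perform at most $\lceil4b/\varepsilon^2\rceil$ rounds. In a round, let $\partial'$ denote the boundary in the graph on $V_n\setminus U$, and put $\pi'_v=\pi_v+c(\delta(\{v\},U))$. For $C\subseteq V_n\setminus U$ we have
$$2W(U\cup C)-2W(U)=\pi'(C)-\partial'(C).\tag{12}$$
Apply the pricing procedure to this graph with prices $\pi''=\pi'/(1+\varepsilon)$ and accuracy $\varepsilon/2$. If nothing is returned, stop. If $C$ is returned, replace $U$ by a subset of $U\cup C$ of maximum weight.

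The clique $U$ is always stable, and it obeys the size bound by Theorem 3. By (12), a successful round increases $2W(U)$ by more than
$$(1+\varepsilon)\pi''(C)-(1+\varepsilon/2)\pi''(C)=\varepsilon\,\pi''(C)/2.$$

Suppose that the final clique violates the claim for some $S$. Then $W(U)<W(S)-\varepsilon\pi(S)$ in every round. Since $W(U)\ge0$, we also have $\partial(S)<\pi(S)$. Put $S'=S\setminus U$. By (12), supermodularity and the stability of $U$,
$$\pi'(S')-\partial'(S')\ge2W(S)-2W(S\cap U)\ge2W(S)-2W(U)>2\varepsilon\pi(S).$$
As $\partial'(S')\le\partial(S)<\pi(S)$, it follows that
$$\pi''(S')-\partial'(S')=\frac{\pi'(S')-(1+\varepsilon)\partial'(S')}{1+\varepsilon}>\frac{\varepsilon\,\pi(S)}{2}.$$
So every round succeeds, and by (11) it increases $2W(U)$ by more than $\varepsilon^2\pi(S)/(4b)$. After the last round $2W(U)>\pi(S)\ge2W(S)$, a contradiction. □

### 3.3 Local generation of the inequalities

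Now let the input be an unweighted graph without isolated nodes, accessible through degree and neighbor queries. Let $s_v$ be the degree of $v$. Then $s(C)$ is the *volume* of $C$ and $\partial(C)/s(C)$ is its *conductance*.

Given a node $u$ and a rational $\lambda>0$, use the prices $\pi_v=\lambda s_v$. Start with $A=\{u\}$ and repeat the following steps.

1. If $R(u,A)$ is empty, stop. Otherwise find a point of it that minimizes $\|x\|_2$.
2. If a level set $C\subseteq A$ has conductance below $(1+\varepsilon)\lambda$, return the smallest such set.
3. Otherwise add to $A$ a node outside $A$ for which $x_v$ is largest.

**Theorem 5** *Let $\varepsilon>0$ and $B=(2b)^{2+2/\varepsilon}$. In an unweighted graph the local algorithm makes $O(B^3)$ queries. Its running time is polynomial in $B$ and in the encoding lengths of $\lambda$, $\varepsilon$ and the node names.*

*Suppose that $S$ has volume at most $b$ and conductance $\phi<\lambda$. Then there is $S^*\subseteq S$ with $s(S^*)\ge(1-\phi/\lambda)s(S)$ such that, for every $u\in S^*$, the algorithm returns a set that contains $u$, has volume at most $B$, and has conductance below $(1+\varepsilon)\lambda$.*

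**Proof.** If $s_u>b$, the algorithm stops at once. Assume $s_u\le b$ and let $\theta=b/B$.

(a) If $x_v\le\theta$ for all $v\notin A$, then by Theorem 1 step 2 returns a set of volume at most $B$. If some $v\notin A$ has $x_v>\theta$, then every level set contained in $A$ has height above $\theta$, and hence volume at most $B$. So any returned set has the stated properties, and every node added in step 3 has $x_v>\theta$.

(b) Let $x^i$ be the vector found in round $i$. It is the point of least norm in a convex set that contains all later vectors $x^j$. Therefore
$$\|x^j-x^i\|^2\le\|x^j\|^2-\|x^i\|^2\qquad(j\ge i).$$
The squared norms are nondecreasing and lie in $[1,b]$. Cover this range by at most $4b/\theta^2$ half-open intervals of length $\theta^2/4$, and group the rounds accordingly.

If $i$ is the first round of a group, every round $j$ of that group has $\|x^j-x^i\|<\theta/2$. By (a), each node added during the group satisfies $x^i_v>\theta/2$. By (5), these nodes have total volume at most $2b/\theta$. Hence, throughout the algorithm,
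$$s(A)\le b+8b^2/\theta^3\le9B^3.$$

In step 1, the node variables outside $A$ and its neighborhood may be set to zero, as may all edge variables other than those of graph edges meeting $A$. What remains is a convex quadratic program with $O(s(A))$ variables and constraints, which is solvable in polynomial time [11]. This proves the bounds on queries and time.

(c) Let $S^*$ be a subset of $S$ of maximum weight. Then
$$\lambda s(S^*)\ge2W(S^*)\ge2W(S)=(\lambda-\phi)s(S).$$
Every $u\in S^*$ satisfies $\pi(S^*)\le\lambda b\le b\pi_u$. By Proposition 2 the algorithm never stops in step 1, so it returns a set. □

## 4 Applications to graph partitioning

In this section the edge weights are nonnegative integers.

### 4.1 Min-cut clustering

Assume that $s_v\le b$ for all $v$. The column generation bound of [10], expressed in terms of the weight that is cut, is
$$\zeta(b)=\min\Big\{\tfrac12\sum_S\mu_S\,\partial(S)\ :\ \sum_{S\ni v}\mu_S=1\ (v\in V_n),\ \ \mu\ge0\Big\},$$
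where $S$ ranges over the nonempty feasible cliques. Every partition into feasible clusters cuts weight at least $\zeta(b)$.

We use the local search of Gupta et al. [9], in which a set of nodes is taken from the current clusters and made into a new cluster. The pricing procedure replaces their exponential search for that set.

**Theorem 6** *Let $c\ge0$ and $\varepsilon>0$. In time polynomial in the input length and $1/\varepsilon$ one can find a partition into clusters of size at most $(2b)^{2+5/\varepsilon}$ that cuts weight at most $(2+\varepsilon)\zeta(b)$.*

**Proof.** Begin with singleton clusters. Let $K$ be the set of edges cut by the current partition, and put $d_v=c(K\cap\delta(v))$. Call the pricing procedure with prices $\pi=d/(2+\varepsilon)$ and accuracy $2\varepsilon/5$. If it returns $C$, make $C$ a new cluster and repeat. Otherwise stop. The size bound follows from Theorem 3.

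Write $D=\delta(C,V_n\setminus C)$. Since $d(C)=2c(K\cap E_n(C))+c(K\cap D)$, the exchange lowers $c(K)$ by
$$c(K\cap E_n(C))-c(D\setminus K)\ \ge\ \tfrac12d(C)-\partial(C)\ >\ \tfrac{\varepsilon}{10}\,\pi(C).$$

Suppose that the excess $\Delta=c(K)-(2+\varepsilon)\zeta(b)$ is positive. An optimal $\mu$ satisfies
$$\sum_S\mu_S\big(\pi(S)-\partial(S)\big)=\pi(V_n)-2\zeta(b)=\frac{2\Delta}{2+\varepsilon},\qquad\sum_S\mu_S|S|=n.$$
Hence some feasible $S$ has
$$\frac{\pi(S)-\partial(S)}{|S|}\ge\frac{2\Delta}{(2+\varepsilon)n}.$$
By Theorem 3 the procedure returns a clique, and the exchange lowers $\Delta$ by at least $\varepsilon\Delta/(5(2+\varepsilon)n)$.

After $O((1+1/\varepsilon)\,n\log(2+c(E_n)))$ exchanges we therefore have $\Delta<1$. Each exchange lowers the integer $c(K)$, so at most one more is needed to reach $\Delta\le0$. We may stop after this number of exchanges. □

### 4.2 Logarithmic arrangements

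Polynomial slack costs only a constant factor when sizes enter the objective through their logarithm. In the *minimum logarithmic arrangement* problem we seek a bijection $\sigma:V_n\to\{1,\dots,n\}$ that minimizes
$$\sum_{vw\in E_n}c_{vw}\big(1+\lfloor\log_2|\sigma(v)-\sigma(w)|\rfloor\big).$$
The problem was introduced by Chierichetti et al. [6] as a model of graph compression. We use the bit-length form of Mestre and Pupyrev [17], who give an $O(\log k)$-approximation for graphs of treewidth $k$. For general graphs we know of no earlier ratio better than the trivial $O(\log n)$.

**Theorem 7** *The minimum logarithmic arrangement problem with nonnegative edge weights can be approximated within a factor of $180$ in polynomial time.*

**Proof.** Use unit sizes and put $b_j=2^{2^j-1}$. Let $J\ge1$ be the least integer with $2^{2^{J+2}}\ge n$. For $0\le j<J$, Theorem 6 with $\varepsilon=5/2$ gives a partition $\mathcal P_j$. Its clusters have at most $2^{2^{j+2}}$ nodes, and it cuts weight at most $\frac92\zeta(b_j)$. Put $\mathcal P_J=\{V_n\}$. Since $\zeta(b_0)=c(E_n)$, we may take $\mathcal P_0$ to consist of singletons.

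(a) Order the nodes lexicographically by their cluster indices in $\mathcal P_J,\mathcal P_{J-1},\dots,\mathcal P_0$. Let $j$ be the largest index for which $\mathcal P_j$ cuts the edge $vw$. Then $v$, $w$ and all nodes between them lie in one cluster of $\mathcal P_{j+1}$. Their distance is below $2^{2^{j+3}}$, so its bit length is at most $2^{j+3}$. The cost of this arrangement is thus at most
$$\sum_{j<J}2^{j+3}\cdot\tfrac92\,\zeta(b_j)=36\sum_{j<J}2^j\zeta(b_j).$$

(b) Take an optimal arrangement. Let $\ell_e\ge1$ be the bit length of edge $e$ in it, so that its endnodes are at distance below $2^{\ell_e}$. Divide the positions into intervals of length $b_j$ with a uniformly random offset. This shows that
$$\zeta(b_j)\le\sum_ec_e\min\{1,\,2^{\ell_e+1-2^j}\}.$$

(c) For an integer $\ell\ge1$, consider
$$\sum_{j\ge0}2^j\min\{1,\,2^{\ell+1-2^j}\}.$$
The terms with $2^j\le\ell$ sum to at most $2\ell-1$. The first of the remaining terms is at most $\ell+1$, and each later term is at most half its predecessor. So the sum is at most $4\ell+1\le5\ell$.

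Combining (a)–(c), the cost is at most $180\sum_ec_e\ell_e$. □

We close with the limits of the method. It needs nonnegative edge weights, and it does not improve the known ratios when the bound $b$ must be kept exactly. By Theorem 2, the relaxation $R(u,V_n)$ cannot give a constant ratio with a size exponent of 2 or less. We do not know whether a stronger polynomial relaxation gives a constant ratio at size $b^{1+\eta}$ for every $\eta>0$.
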